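# Linear Programming Formulations of Minimum Cost Feedback Selection for Line Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost feedback selection for structured systems whose strongly connected components form a directed path. Moothedath, Chaporkar and Belur solved this problem when the state bipartite graph has a perfect matching, and gave a 2-approximation otherwise. Each of the two conditions that a solution must meet has a small linear program. We ask how large a linear program for both must be, if its constraints may depend on the system but not on the costs. For $n$ states, we prove that $2^{\Omega(\sqrt n)}$ inequalities can be necessary, even with dedicated inputs and outputs and costs in $\{1,2\}$. With polynomially many inputs and outputs, $2^{O(\sqrt n\log n)}$ inequalities suffice. For every fixed $\varepsilon>0$, we give a program of polynomial size with gap at most $1+\varepsilon$, and a deterministic polynomial time algorithm with the same ratio. The size cannot be polynomial in both $n$ and $1/\varepsilon$.

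## I. Introduction

Let $\bar A\in\{0,\star\}^{n\times n}$, $\bar B\in\{0,\star\}^{n\times m}$ and $\bar C\in\{0,\star\}^{p\times n}$ be the zero patterns of a plant $\dot x=Ax+Bu$, $y=Cx$. A pattern $\bar K\in\{0,\star\}^{m\times p}$ is identified with its set of *feedback edges* $\{(y_j,u_i):\bar K_{ij}=\star\}$. The closed loop has no *structurally fixed modes* (SFMs) if, for some realization of the plant, no number is an eigenvalue of $A+BKC$ for all $K$ with pattern $\bar K$. Let $\mathcal K_s$ be the set of patterns with no SFMs, assumed nonempty.

**Problem 1.** Given finite costs $P\in\mathbb R_{\ge0}^{m\times p}$, find $\bar K\in\mathcal K_s$ minimizing $P(\bar K)=\sum_{\bar K_{ij}=\star}P_{ij}$. The minimum is denoted by $p^\star$.

The plant is a *line graph system* if contracting the strongly connected components (SCCs) of its state digraph gives a directed path. For this class, Moothedath, Chaporkar and Belur [1] split Problem 1 into an interval covering problem and a bipartite matching problem. They solve the two separately and lose a factor of 2. Both subproblems are totally unimodular linear programs, so it is natural to look for one small program that solves them jointly.

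**Definition 1.** A *formulation of size $N$* for $(\bar A,\bar B,\bar C)$ consists of $N$ linear inequalities and any number of linear equations, in variables $z\in\mathbb R^{m\times p}$ and any auxiliary variables. The 0/1 matrix of every $\bar K\in\mathcal K_s$ must extend to a solution. Let $\mathrm{LP}(P)\le p^\star$ be the infimum of $\langle P,z\rangle$ over all solutions. The formulation has *gap at most $1+\varepsilon$* if $p^\star\le(1+\varepsilon)\mathrm{LP}(P)$ for all $P\ge0$. It is *exact* if this holds with $\varepsilon=0$.

Our main result, proved in Section III, is an unconditional lower bound.

**Theorem 1.** There are constants $c,n_0>0$ such that, for all $n\ge n_0$ and $0\le\varepsilon\le1/n_0$, some line graph system with $n$ states and dedicated inputs and outputs has the following property. Every formulation with gap at most $1+\varepsilon$ has size at least
$$2^{\,c\min\{\sqrt n,\;1/\sqrt\varepsilon\}}.$$
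This holds even if the gap is required only for $P\in\{1,2\}^{m\times p}$. In particular, exact formulations can require size $2^{c\sqrt n}$.

For exact formulations, the exponent is tight up to a logarithmic factor (see Section IV).

**Theorem 2.** Consider a line graph system and let $d=n+m+p$.

(i) There is an exact formulation of size $d^{O(\sqrt n)}$.

(ii) For each integer $q\ge1$, there is a formulation of size $d^{O(q)}$ with gap at most $1+1/q$. For rational $P$, a deterministic algorithm finds $\bar K\in\mathcal K_s$ with $P(\bar K)\le(1+1/q)p^\star$, in time $d^{O(q)}$ times a polynomial in the encoding length of $P$.

Section II collects preliminaries and related work. Sections III and IV prove the two theorems. Section V gives an example, and Section VI concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The closed-loop digraph has the states, inputs and outputs as nodes. It has an edge $x_j\to x_i$, $u_j\to x_i$, $x_j\to y_i$ or $y_j\to u_i$ when the $(i,j)$ entry of $\bar A$, $\bar B$, $\bar C$ or $\bar K$, respectively, is $\star$. An input or output is *dedicated* if it is adjacent to exactly one state.

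**Proposition 1** ([2]). $\bar K\in\mathcal K_s$ if and only if, in the closed-loop digraph,

a) every state belongs to an SCC containing a feedback edge, and

b) some family of node-disjoint cycles covers all states.

An input or output adjacent to no state lies on no cycle. We discard these, requiring only $z\ge0$ on their feedback edges.

Let $\mathcal C_1\to\dots\to\mathcal C_\ell$ be the SCCs of a line graph system. Put the states of $\mathcal C_k$ in *layer* $k$. Put an input in layer $k$ if $\mathcal C_k$ is the first SCC it actuates. Put an output in layer $k+1$ if $\mathcal C_k$ is the last SCC it senses. *Cut* $k$ separates the layers up to $k$ from the later ones. An edge is *backward* if it goes to an earlier layer. Only feedback edges can be backward. The following restates the covering criterion of [1].

**Lemma 1.** Condition a) holds if and only if each of the cuts $1,\dots,\ell$ is crossed by a backward edge.

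*Proof.* If $(y,u)$ crosses cut $k$ backward, then $u$ reaches $\mathcal C_k$ and $\mathcal C_k$ reaches $y$. Conversely, a closed walk from $\mathcal C_k$ through a feedback edge visits an output. The first such output lies beyond cut $k$, so the walk must return across that cut. ∎

We use two standard consequences of total unimodularity [3].

**Proposition 2.** (i) The vectors $f\in[0,1]^E$ on the edges of a digraph, with in- and out-degree 1 at specified nodes and some coordinates fixed to 0 or 1, form an integral polytope.

(ii) If nonnegative weights on intervals cover each point of a finite set with total weight at least 1, then, for any nonnegative costs, some subfamily covers the set at no greater cost.

**Remark 1.** If the state bipartite graph has a perfect matching, then b) holds automatically. Lemma 1 and Proposition 2(ii) then give an exact formulation of size $mp+\ell$. If there is no such matching but $\ell=1$, then b) implies a), and Proposition 2(i) gives an exact formulation of polynomial size. Theorem 1 therefore comes from the interaction of the two conditions.

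The *maximal correlation* $\rho(X,Y)$ is the largest correlation between a function of $X$ and a function of $Y$. It satisfies $\operatorname{Var}\mathbb E[g(X)\mid Y]\le\rho(X,Y)^2\operatorname{Var}g(X)$.

**Proposition 3** ([4]). For finitely valued $X,Y$, we have $\rho(X,Y)<1$ if the bipartite graph formed by the support of $(X,Y)$ is connected. For independent pairs $(X_c,Y_c)$, the tuples $(X_c)_c$ and $(Y_c)_c$ have maximal correlation $\max_c\rho(X_c,Y_c)$.

### B. Related Work

Problem 1 is NP-hard in general [5], and a logarithmic inapproximability bound is given in [1]. Joshi, Moothedath and Chaporkar [6] extend the hardness to dedicated inputs and outputs, and give algorithms for further topologies under the perfect matching assumption. For line graph systems without that assumption, we know of no published ratio below the 2 of [1], and of no lower bound on formulation size.

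Yannakakis [7] related formulation size to nonnegative rank. Rothvoss [8] proved an exponential bound for nonbipartite matching, and Braun and Pokutta [9] extended it to approximate formulations. The closest result to ours is that of Jia, Svensson and Yuan [10], on bipartite perfect matchings with an odd number of red edges. The hard inequalities in these works are valid by parity. Ours are valid by induction along a chain of cuts. This choice was suggested by the separation of resolution from unary Sherali–Adams proofs in [11].

From [8] we take the idea of contrasting quadratic growth of rank-one terms with linear growth of the slack. Information-theoretic versions of that idea appear in [9] and [12]. Conditioning on a random half of each coordinate follows [13]. Our upper bound adapts the enumeration of lightly crossed cuts from [14], [15], and converts a dynamic program into a linear one as in [16], [17].

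The contributions of this paper are the following.

- We determine the worst-case size of exact formulations for line graph systems, up to a logarithmic factor in the exponent.
- We replace the factor 2 for this class by $1+\varepsilon$, and rule out formulations with that gap whose size is polynomial in $n$ and $1/\varepsilon$.
- We obtain the same exact bounds for the polytope of indecomposable permutations (Corollary 1).

## III. Hardness Results

All implied constants in this section are absolute. Fix an integer $t\ge1$ and put
$$r=32t+2,\qquad T=33t,\qquad\delta=10^{-6}.$$

### A. The System and the Cost Matrices

Take a directed path of $2T+1$ *hub* states, and join each hub by a 2-cycle to its own *pendant* state. For $1\le j\le T+1$, also join hub $2j-1$ by 2-cycles to a set of *leaves*, called *stage* $j$. Each leaf has its own dedicated input and output, and there are no other inputs or outputs. This is a line graph system with $m=p$ leaves.

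*Gap* $j$ lies between stages $j$ and $j+1$. A *crossing matching* is a perfect matching of outputs to inputs that has a backward edge over every gap.

**Lemma 2.** Every $\bar K\in\mathcal K_s$ has at least $m$ edges. Those with exactly $m$ edges are the crossing matchings.

*Proof.* A pendant can only be covered by the 2-cycle through its hub. Hence b) holds exactly when $\bar K$ contains a perfect matching of outputs to inputs. An edge crosses cut $2j$ backward exactly when it goes backward over gap $j$, and it then also crosses cuts $2j\pm1$. Now apply Lemma 1. ∎

We divide the leaves into *cells*. For $1\le i\le r$ and $1\le j\le T$, there is a cell $L_{ij}$ in stage $j$ and a cell $R_{ij}$ in stage $j+1$. There is also an end cell $E_i$ in stage $T+1$. The index $i$ is the *row* of the cell. Split the indices $j$ into $t$ consecutive *blocks* of length 33. The cells $L_{ij},R_{ij}$ belong to the block containing $j$, and end cells belong to no block.

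Each cell has a palette of colours, and has 300 leaves per colour.

| Cell | Palette |
|---|---|
| $L_{ij}$ | $F_j,\ G_j,\ O_j,\ a'_{ji},\ b'_{ji}$ |
| $R_{ij}$ | $F_{j+1},\ G_{j+1},\ O_{j+1},\ a_{j,i-1},\ a_{ji},\ b_{j,i-1},\ b_{ji}$ |
| $E_i$ | $F_{T+1},\ G_{T+1},\ O_{T+1}$ |

Thus the system has $O(t^2)$ states, and each colour occurs in only one stage.

Choose one end cell as the *anchor*. A *colouring* of a cell gives each colour of its palette to 300 inputs and 300 outputs. The input and output of a leaf may have different colours. There are three exceptions to these counts:

- $R_{1j}$ has one more output of colour $a_{j0}$ and one fewer of colour $O_{j+1}$.
- $R_{rj}$ has one fewer output of colour $a_{jr}$ and one more of colour $O_{j+1}$.
- The anchor has one fewer output of colour $F_{T+1}$ and one more of colour $G_{T+1}$.

For a set $c$ of leaves, let $\Gamma_c$ be the group that permutes its inputs and its outputs independently. Put $E=\bigcup_iE_i$. An *admissible colouring* $\chi$ is obtained by colouring every cell and then applying any $\sigma\in\Gamma_E$.

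Define $P_\chi$ as follows. A feedback edge costs 1 if its ends have the same colour, or if the colours of its output and input form one of the arcs
$$
\begin{gathered}
F_j\to F_{j+1},\qquad G_{j+1}\to G_j,\qquad F_{T+1}\to G_{T+1},\\
g_{j,i-1}\to g_{ji},\qquad g_{j,i-1}\to g'_{ji}\to g_{ji}\qquad(g\in\{a,b\}),\\
a_{j0}\to F_{j+1},\qquad G_{j+1}\to a_{jr},\qquad F_j\to b_{j0},\qquad b_{jr}\to F_{j+1}.
\end{gathered}\tag{1}
$$
Every other feedback edge costs 2.

Informally, one unit of flow has to reach $F_{T+1}$. Gap $j$ can create such a unit through $a_{j0}\to F_{j+1}$, but only if an earlier unit crosses that gap. The first unit therefore needs an edge of cost 2.

**Lemma 3.** For every admissible $\chi$, the optimal cost under $P_\chi$ is at least $m+1$.

*Proof.* Otherwise, by Lemma 2, some crossing matching uses only edges of cost 1. Counting its edges between distinct colours gives a nonnegative integer flow on the arcs (1). The net outflow is $+1$ at each $a_{j0}$ and at $G_{T+1}$. It is $-1$ at each $a_{jr}$ and at $F_{T+1}$, and zero elsewhere.

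We show by induction that no flow enters $F_j$. No arc enters $F_1$. Suppose that no flow enters $F_j$, where $j\le T$. Then none leaves it. The $b$-colours of gap $j$ span an acyclic graph entered only from $F_j$, so they carry no flow.

The matching crosses gap $j$ backward. It also crosses it forward, since each stage has equally many inputs and outputs. The only forward arcs still available are $a'_{ji}\to a_{ji}$, so some $a'_{ji}$ carries flow. This flow can only come from $a_{j0}$, whose total outflow is 1. Hence $a_{j0}\to F_{j+1}$ is unused, and no flow enters $F_{j+1}$.

Thus no flow enters $F_{T+1}$, contradicting its net outflow of $-1$. ∎

Define a matrix indexed by admissible colourings $\chi$ and crossing matchings $\pi$:
$$S(\chi,\pi)=P_\chi(\pi)-(m+1)+\delta.$$

**Theorem 3.** If $S(\chi,\pi)=\sum_{k=1}^N\phi_k(\chi)\psi_k(\pi)$ with all $\phi_k,\psi_k\ge0$, then $\ln N=\Omega(t)$.

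We first construct distributions on which $S$ is constant, and then compare them.

### B. Matchings of Known Cost

Call the following pairs of cells *neighbours*: $(L_{ij},L_{i+1,j})$, $(R_{ij},R_{i+1,j})$, $(R_{ij},L_{i,j+1})$ and $(R_{iT},E_i)$. Neighbours lie in the same stage. The *skeleton* is the digraph on cells with 70 parallel arcs in each direction between neighbours, and one arc in each direction between $L_{ij}$ and $R_{ij}$.

A *wiring* of a cell assigns distinct outputs to the skeleton arcs leaving it, and distinct inputs to those entering it. It also matches the remaining outputs of the cell to its remaining inputs. Any choice of wirings for all cells gives a crossing matching, which remains crossing under $\Gamma_E$.

A *routing* is an integer flow whose nodes are the pairs (cell, colour in its palette). It avoids the $O$-colours and satisfies two requirements.

- Its net outflow is $+1$ at each $(R_{1j},a_{j0})$ and at the anchor's $G$-node. It is $-1$ at each $(R_{rj},a_{jr})$ and at the anchor's $F$-node, and zero elsewhere.
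- It sends exactly one unit each way between $L_{ij}$ and $R_{ij}$, at most 70 units each way between neighbours, and none between other distinct cells.

We use two families of routings.

*The routing $f_Z$.* Let $Z$ be a set of rows containing the row of the anchor. For each $i\in Z$, send a unit through the $F$-nodes of $L_{i1},R_{i1},L_{i2},\dots,R_{iT},E_i$, and a unit through their $G$-nodes in reverse order. Join these paths by $G_1\to F_1$ inside $L_{i1}$. Unless $E_i$ is the anchor, also join them by $F_{T+1}\to G_{T+1}$ inside $E_i$.

For each $j$, the unit supplied at $a_{j0}$ descends through $R_{1j},\dots,R_{rj}$. In row $i$ it moves from $a_{j,i-1}$ to $a_{ji}$, directly if $i\in Z$ and through $(L_{ij},a'_{ji})$ otherwise. It keeps its colour when passing to the next row.

*The routing $f_{Z,i,J}$.* Let $|Z|=34$, let $i\in Z$, and let $J$ be a block. Before $J$, use $f_{\{i\}}$. After $J$, including the end cells, use $f_Z$. The step $G_1\to F_1$ in $L_{i1}$ is kept even when $J$ is the first block. At the $h$th gap $j$ of $J$, for $h=1,\dots,33$, route as follows. Units keep their colour whenever they change rows.

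1. The $h$ arriving $F$-units move to rows $1,\dots,h$. Those in rows $2,\dots,h$ cross by $F_j\to F_{j+1}$.
2. The unit in row 1 crosses by $F_j\to b_{j0}$. It descends along the $b$-colours, making the detour through the $L$-cell exactly in the rows greater than $h$. It becomes $F_{j+1}$ in $R_{rj}$.
3. The unit supplied at $a_{j0}$ becomes $F_{j+1}$ in $R_{1j}$. The resulting $h+1$ units move through the $R$-cells and leave in rows $1,\dots,h+1$, or in the rows $Z$ when $h=33$.
4. In those same rows, $h+1$ $G$-units arrive. One moves to $R_{rj}$ and is absorbed at $a_{jr}$. The others cross back in rows $1,\dots,h$ and leave in the rows where the $F$-units arrived.

Every row is crossed once in each direction, and at most $34+34+1$ units pass between two neighbours. So this is a routing.

In both families, the only steps of cost 2 are $G_1\to F_1$. There are $|Z|$ of them in $f_Z$, and one in $f_{Z,i,J}$.

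We complete each routing as follows. Assign its units to parallel skeleton arcs in a fixed order of colours, and fill the unused arcs with units of the stage's $O$-colour. The net outflow of an $O$-node is then minus the total supply of its cell. Every node now has inflow at most 210. Add loops to raise each inflow to 300. The inflow and outflow of each node then equal the prescribed numbers of inputs and outputs of that colour.

The *type* of a cell records the colour at its end of every incident skeleton arc, and the multiset of colour pairs of its internal units. Two facts follow from the construction.

- Under $f_Z$, the type of a given cell depends only on whether its row is in $Z$ and whether it is the anchor.
- Under $f_{Z,i,J}$, cells before $J$ have their $f_{\{i\}}$-types. Cells after $J$, including end cells, have their $f_Z$-types.

A pair $\xi_c=(\chi_c,\pi_c)$ of a colouring and a wiring *realizes* a type if it produces these data. If every cell realizes its type, then for every $\sigma\in\Gamma_E$,
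$$S(\sigma\chi,\sigma\pi)=\begin{cases}|Z|-1+\delta&\text{for }f_Z,\\ \delta&\text{for }f_{Z,i,J}.\end{cases}\tag{2}$$

A *sample* of a type is a uniformly random pair $\xi_c$ realizing it. Its *half-view* $\omega_c$ reveals either $\chi_c$ or $\pi_c$, according to an independent fair coin.

**Lemma 4.** The pairs realizing a type form one $\Gamma_c$-orbit. In a sample, $\chi_c$ is a uniform colouring and $\pi_c$ is a uniform wiring. There is an absolute constant $\rho<1$ bounding both $\rho(\chi_c,\pi_c)$ and $\rho(\xi_c,\omega_c)$.

*Proof.* A realization arises by labelling the ends of the units with the inputs and outputs of the cell. Any two labellings differ by an element of $\Gamma_c$. This group is transitive on colourings and on wirings, so both marginals are uniform.

Fix a realization. Its component in the support graph is preserved by the stabilizers of $\chi_c$ and of $\pi_c$. We show that these generate $\Gamma_c$. The second stabilizer permutes the internal edges arbitrarily. The first contains a transposition of two internal outputs, because each colour has at least two loops. Conjugation gives all transpositions of internal outputs. Every other output shares its colour with an internal one, so we obtain all permutations of outputs. The same argument applies to inputs.

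Hence the support graph of $(\chi_c,\pi_c)$ is connected. So is that of $(\xi_c,\omega_c)$, which is its subdivision. Cells have bounded size, so there are finitely many types up to relabelling. Proposition 3 gives $\rho$. ∎

### C. The Nonnegative Rank Bound

**Lemma 5.** Let $(\chi,\pi)$ consist of independent samples on a set of cells, with half-views $\omega$. For functions $\phi(\chi),\psi(\pi)\ge0$, put
$$\mu=\mathbb E[\phi\psi],\qquad v=\mathbb E\operatorname{Var}\big(\sqrt{\phi\psi}\mid\omega\big).$$
There are $\alpha,\beta\ge0$ with $\alpha\beta=\mu/4$ and
$$\alpha\beta\,\big(\Pr[\phi<\alpha]+\Pr[\psi<\beta]\big)=O(\sqrt{\mu v}).$$

*Proof.* If $\mu=0$, take $\alpha=\beta=0$. Otherwise scale $\phi$ so that $\mu=1$, and put $g=\sqrt{\phi\psi}$. Lemma 4 and Proposition 3 give $\operatorname{Var}g\le v/(1-\rho^2)$. Also $\mathbb E(g-1)^2=2(1-\mathbb Eg)\le2\operatorname{Var}g$ and $\mathbb E(g+1)^2\le4$. By Cauchy–Schwarz,
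$$\gamma:=\mathbb E|\phi\psi-1|=O(\sqrt v).$$

If $\gamma\ge1/2$, take $\alpha=\beta=1/2$. Otherwise $\Pr[\phi=0]<1/2$, so there is $\theta>0$ for which $\tilde\phi=\phi/(\phi+\theta)$ has mean $1/2$. Put $\tilde\psi=1/(1+\theta\psi)$. Then
$$|\tilde\phi-\tilde\psi|=\frac{\theta\,|\phi\psi-1|}{(\phi+\theta)(1+\theta\psi)}\le\min\{1,|\phi\psi-1|\}.$$
Since $\rho(\chi,\pi)\le\rho$, it follows that
$$\gamma\ge\mathbb E(\tilde\phi-\tilde\psi)^2\ge(1-\rho)\Big(\mathbb E(\tilde\phi-\tfrac12)^2+\mathbb E(\tilde\psi-\tfrac12)^2\Big).$$
Take $\alpha=\theta/2$ and $\beta=1/(2\theta)$. Then $\phi<\alpha$ implies $\tilde\phi<1/3$, and $\psi<\beta$ implies $\tilde\psi>2/3$. The two probabilities therefore sum to at most $36\gamma/(1-\rho)$. ∎

Fix a factorization as in Theorem 3. For a pair $H$ of rows, the *$H$-experiment* draws a uniform $\sigma\in\Gamma_E$ and independent samples $\xi_c$ of the $f_H$-types, with their half-views. The anchor is in row $\min H$.

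Given a set $Z\supset H$ of 34 rows and a block $J$, define:

- $U$: all cells in the rows $Z\setminus H$, together with all cells of $J$;
- $V$: the cells in the rows $H$ that precede $J$, together with $E_i$ for $i\in H$;
- $\eta=\big(\sigma,\ \xi_V,\ (\omega_c)_{c\notin U\cup V}\big)$.

Put
$$\phi_k^\eta(\chi_U)=\mathbb E[\phi_k(\sigma\chi)\mid\eta,\chi_U],\qquad\psi_k^\eta(\pi_U)=\mathbb E[\psi_k(\sigma\pi)\mid\eta,\pi_U].$$
The next lemma shows that, in a short factorization, these functions are rarely much smaller than their typical values.

**Lemma 6.** There are $Z$ and $J$ such that, for every pair $H\subset Z$, there exist nonnegative functions $\alpha_{Hk},\beta_{Hk}$ of $\eta$ with
$$\sum_k\mathbb E[\alpha_{Hk}\beta_{Hk}]=\frac{1+\delta}4,\tag{3}$$
$$\sum_k\mathbb E\Big[\alpha_{Hk}\beta_{Hk}\big(\mathbf 1\{\phi_k^\eta<\alpha_{Hk}\}+\mathbf 1\{\psi_k^\eta<\beta_{Hk}\}\big)\Big]=O\Big(\sqrt{(\ln N)/t}\Big).\tag{4}$$

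*Proof.* By (2), $S=1+\delta$ in the $H$-experiment. We may therefore draw an index $\mathbf k$, equal to $k$ with probability $\phi_k(\sigma\chi)\psi_k(\sigma\pi)/(1+\delta)$. Consider the mutual information, in nats,
$$I_{H,Z,J}=I(\mathbf k;\xi_U\mid\eta,\omega_U)=I(\mathbf k;\xi_U\mid\sigma,\omega,\xi_V).$$

We use the following fact. If $X_1,\dots,X_t$ are independent given $Y$, and $Y_h$ is a function of $X_1,\dots,X_{h-1}$, then
$$\sum_hI(\mathbf k;X_h\mid Y,Y_h)\le\sum_hI(\mathbf k;X_h\mid Y,X_1,\dots,X_{h-1})\le\ln N.\tag{5}$$

Let $U_1$ be the cells in the rows $Z\setminus H$, and let $U_2=U\setminus U_1$. The chain rule gives
$$I_{H,Z,J}=I(\mathbf k;\xi_{U_1}\mid\sigma,\omega,\xi_V)+I(\mathbf k;\xi_{U_2}\mid\sigma,\omega,\xi_V,\xi_{U_1}).$$

For the first term, fix $H$ and $J$, and split the other $32t$ rows at random into $t$ groups of 32. Apply (5) to the samples in these groups. The average of the first term over $Z$ is at most $(\ln N)/t$.

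For the second term, fix $H$ and $Z$. Apply (5) with $Y=(\sigma,\omega,\xi_{U_1},(\xi_{E_i})_{i\in H})$, with $X_h$ the samples in block $h$ outside $U_1$, and with $Y_h$ the samples in the rows $H$ of earlier blocks. The average of the second term over $J$ is at most $(\ln N)/t$.

Averaging over $Z$, $J$ and $H\subset Z$, we find $Z,J$ with
$$\sum_{H\subset Z}I_{H,Z,J}\le\binom{34}{2}\frac{2\ln N}{t}.$$

Now fix $H\subset Z$. Given $\eta$ and $\xi_U$, each cell has its colouring or its wiring fixed, and different cells are independent. Thus $\chi$ and $\pi$ are conditionally independent, and
$$(1+\delta)\Pr[\mathbf k=k\mid\eta,\xi_U]=\phi_k^\eta(\chi_U)\,\psi_k^\eta(\pi_U).$$

For each $\eta$ and $k$, apply Lemma 5 to $\phi_k^\eta,\psi_k^\eta$, and call its parameters $\mu_k,v_k$. Then $\sum_k\mathbb E\mu_k=1+\delta$, which gives (3).

Probability vectors satisfy $\sum_k(\sqrt{s_k}-\sqrt{s'_k})^2\le D_{\rm KL}(s\|s')$. Apply this to the laws of $\mathbf k$ given $(\eta,\xi_U)$ and given $(\eta,\omega_U)$. A conditional mean minimizes the mean squared error, so
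$$\sum_k\mathbb Ev_k\le(1+\delta)I_{H,Z,J}.$$
By Cauchy–Schwarz, $\sum_k\mathbb E\sqrt{\mu_kv_k}\le(1+\delta)\sqrt{I_{H,Z,J}}$, which gives (4). ∎

*Proof of Theorem 3.* Fix $Z,J$ from Lemma 6. Write $U_H,V_H$ for the sets belonging to each of the 561 pairs $H\subset Z$. Merge the cells $E_i$, $i\in Z$, into one set $E_Z$. Among the remaining cells, call a cell *exposed* if it lies in $J$, or if it lies in a row of $Z$ and precedes $J$. Call the others *veiled*.

Every cell outside $U_H\cup V_H$ is veiled and has the same type under $f_H$ and $f_Z$. Every veiled cell has the same type under $f_Z$ and $f_{Z,i,J}$.

*Step 1: one sample for $f_Z$.* The combined type of $E_Z$ does not depend on which of its cells is the anchor. Indeed, neither the colours on its skeleton arcs nor the total multiset of internal pairs depends on this choice. As in Lemma 4, its realizations form one $\Gamma_{E_Z}$-orbit.

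Independently draw a uniform $\xi_*$ from this orbit, a uniform $\sigma_0\in\Gamma_E$, and samples of the $f_Z$-types of all exposed and veiled cells, with half-views. Let $(\chi,\pi)$ be the assembled pair.

For each $H$, the variable $\xi_*$ has the law of $\tau_H\xi^H$. Here $\tau_H\in\Gamma_{E_Z}$ is uniform, and $\xi^H$ is an independent tuple of independent $f_Z$-samples of the cells $E_i$, $i\in Z$, with anchor in row $\min H$. Draw $(\tau_H,\xi^H)$ from its conditional law given $\tau_H\xi^H=\xi_*$.

Form $\eta_H$, $\chi_{U_H}$ and $\pi_{U_H}$ using $\sigma=\sigma_0\tau_H$, and using $\xi^H$ on $E_Z$. By Lemma 4, $\chi_{U_H}$ is uniform, and it is independent of $\eta_H$. So $(\eta_H,\chi_{U_H})$ has the same law as in the $H$-experiment. The same holds for $(\eta_H,\pi_{U_H})$.

*Step 2: coupled samples for $f_{Z,i,J}$.* For each ordered pair $H\ne H'$, choose $i\in Z$ with $H\cap H'\subseteq\{i\}$. Obtain $(\chi^{HH'},\pi^{HH'})$ from $(\chi,\pi)$ by changing the exposed cells to samples of their $f_{Z,i,J}$-types, independently for each cell:

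- Before $J$, leave row $i$ unchanged.
- Before $J$, in the rows $H\setminus\{i\}$, keep the colouring and redraw the wiring conditionally on it.
- Before $J$, in the rows $H'\setminus\{i\}$, keep the wiring and redraw the colouring conditionally on it.
- Redraw all other exposed cells afresh.

These rules do not conflict. They produce samples of the required types because all marginals are uniform.

The colouring $\chi^{HH'}$ agrees with $\chi$ outside $U_H$. On $U_H$ it is uniform and independent of $\eta_H$. The corresponding statements hold for $\pi^{HH'}$, with $H'$ in place of $H$.

*Step 3: conditional means.* Let $\mathcal D$ contain everything drawn so far, except that for veiled cells it contains only the half-views. Put
$$\bar\phi_k=\mathbb E[\phi_k(\sigma_0\chi)\mid\mathcal D],\qquad\bar\psi_k=\mathbb E[\psi_k(\sigma_0\pi)\mid\mathcal D].$$
Define $\bar\phi_k^{HH'}$ and $\bar\psi_k^{HH'}$ likewise from the samples of Step 2. Given $\mathcal D$, colourings and wirings are independent. Hence (2) gives
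$$\sum_k\mathbb E[\bar\phi_k\bar\psi_k]=33+\delta,\qquad\sum_k\mathbb E\big[\bar\phi_k^{HH'}\bar\psi_k^{HH'}\big]=\delta.\tag{6}$$

Evaluate $\alpha_{Hk},\beta_{Hk}$ at $\eta_H$, which is determined by $\mathcal D$. We have $\bar\phi_k=\mathbb E[\phi_k^{\eta_H}(\chi_{U_H})\mid\mathcal D]$. If $\bar\phi_k<\alpha_{Hk}/2$, then $\phi_k^{\eta_H}<\alpha_{Hk}$ has probability greater than $1/2$ given $\mathcal D$. By Markov's inequality,
$$\Pr[\bar\phi_k<\alpha_{Hk}/2\mid\eta_H]\le2\Pr[\phi_k^{\eta_H}<\alpha_{Hk}\mid\eta_H].\tag{7}$$
By Step 2, the same bound holds for each $\bar\phi_k^{HH'}$. The analogous bound, with $\beta_{Hk}$ and $\psi_k^{\eta_H}$, holds for $\bar\psi_k$ and each $\bar\psi_k^{H'H}$.

Call $H$ *good for $k$* if, for all $H'\ne H$,
$$\bar\phi_k,\ \bar\phi_k^{HH'}\ge\alpha_{Hk}/2\qquad\text{and}\qquad\bar\psi_k,\ \bar\psi_k^{H'H}\ge\beta_{Hk}/2.$$
The number of conditions is constant. So (3), (4), (7) and a union bound give
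$$\sum_k\mathbb E\sum_{H\text{ good for }k}\alpha_{Hk}\beta_{Hk}\ge\frac{561}4-O\Big(\sqrt{(\ln N)/t}\Big).\tag{8}$$

*Step 4: comparison.* Fix $k$ and $\mathcal D$. If there is a good pair, let $H$ maximize $\alpha_{Hk}\beta_{Hk}$ among the good pairs. Then $\alpha_{Hk}\beta_{Hk}\le4\bar\phi_k\bar\psi_k$. Every other good pair $H'$ satisfies
$$
\begin{aligned}
\alpha_{H'k}\beta_{H'k}&\le\sqrt{\alpha_{Hk}\beta_{Hk}\alpha_{H'k}\beta_{H'k}}
\le\tfrac12\big(\alpha_{Hk}\beta_{H'k}+\alpha_{H'k}\beta_{Hk}\big)\\
&\le2\big(\bar\phi_k^{HH'}\bar\psi_k^{HH'}+\bar\phi_k^{H'H}\bar\psi_k^{H'H}\big).
\end{aligned}
$$
By (6), the left side of (8) is therefore at most
$$4(33+\delta)+2\cdot561\cdot560\,\delta<133.$$
Since $561/4>140$, we conclude that $\ln N=\Omega(t)$. ∎

*Proof of Theorem 1.* Choose $t=\lfloor c'\min\{\sqrt n,1/\sqrt\varepsilon\}\rfloor$. For a small enough constant $c'$, the system has at most $n$ states and $\varepsilon(m+1)\le\delta$. Pad it to $n$ states by adding states that have a self-loop and a 2-cycle with the first hub. This does not change $\mathcal K_s$.

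Take a formulation of size $N$ with gap at most $1+\varepsilon$ on the matrices $P_\chi$. By Lemma 3,
$$\mathrm{LP}(P_\chi)\ge\frac{m+1}{1+\varepsilon}\ge m+1-\delta.$$
By linear programming duality, on the solution set, $\langle P_\chi,z\rangle-(m+1-\delta)$ equals a nonnegative constant plus a nonnegative combination of the $N$ slacks. The coefficients depend only on $\chi$.

Evaluate this identity at a fixed extension of each crossing matching. This expresses $S$ as a sum of $N+1$ nonnegative rank-one terms. Theorem 3 gives $\ln(N+1)=\Omega(t)$, which proves the claim when $n_0$ is large enough. ∎

## IV. Formulations for Line Graph Systems

We now consider an arbitrary line graph system, with the layers and cuts of Section II. Build a digraph $\mathcal G$ from the closed-loop digraph containing all feedback edges. First add a loop at every input and output. Then, for each backward edge $e=(y,u)$, add two new nodes in the layers of $y$ and $u$. Give each a loop, and join them by a 2-cycle. The backward edge of this 2-cycle is the *copy* of $e$.

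A feedback edge and its copy both cost $P_e$, and all other edges cost zero. For an edge vector $f$, let $z(f)_e$ be the total weight of $e$ and its copy. A *crossing cover* is a family of node-disjoint cycles that covers $\mathcal G$ and crosses every cut $1,\dots,\ell$.

**Lemma 7.** If $f$ is a crossing cover, then the support of $z(f)$ belongs to $\mathcal K_s$. Conversely, each $\bar K\in\mathcal K_s$ has a crossing cover $f$, with at most $2n$ backward edges, such that $z(f)$ is at most the 0/1 matrix of $\bar K$.

*Proof.* The first statement follows from Proposition 1 and Lemma 1. For the second, take the cycles given by b) and complete them with loops. They contain at most $n$ feedback edges, since each is followed by an edge into a different state. While some cut is uncrossed, choose a backward edge of $\bar K$ across it, and replace the loops on its two new nodes by their 2-cycle. Neither this edge nor its copy was in use. There are at most $\ell\le n$ such steps. ∎

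Fix an integer $q\ge1$. A *boundary* is a pair $(k,X)$, where $1\le k\le\ell$ and $X$ is a set of at most $2q$ edges crossing cut $k$, at least one of them backward. We also admit $(0,\emptyset)$ and $(\ell+1,\emptyset)$.

For boundaries $(k,X)$ and $(k',X')$ with $k<k'$, consider the vectors $f\in[0,1]^{E(\mathcal G)}$ such that:

- on the edges crossing cut $k$, $f$ is the indicator of $X$;
- on the edges crossing cut $k'$, $f$ is the indicator of $X'$;
- every node in layers $k+1,\dots,k'$ has in- and out-degree 1.

A *segment* is a nonempty polytope obtained by adding constraints in one of two ways.

**Exact version.** Choose a set $W$ of at most $2n/q$ backward edges that together cross all cuts strictly between $k$ and $k'$. Require $f=1$ on $W$. Each choice of $W$ gives a separate segment.

**Approximate version.** Require backward weight at least $q$ across each cut strictly between $k$ and $k'$.

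In either version, the segments are the arcs of an acyclic digraph on the boundaries. Take a path from $(0,\emptyset)$ to $(\ell+1,\emptyset)$, and one vector from each of its segments. *Glue* these by giving each edge its value in the segment whose layers contain its tail.

Consecutive segments agree on all edges crossing their common boundary. Hence the glued vector agrees with each segment on every edge that meets or passes over that segment's layers. In particular, it has in- and out-degree 1 everywhere, and it retains each segment's weights across its cuts.

The formulation has a unit flow $\lambda$ from $(0,\emptyset)$ to $(\ell+1,\emptyset)$, and a vector $f^Q\in\lambda_QQ$ for each segment $Q$. The latter condition is linear: multiply the right-hand sides defining $Q$ by $\lambda_Q$. Let $f_e$ be the sum of $f^Q_e$ over the segments whose layers contain the tail of $e$, and require $z\ge z(f)$. Decomposing $\lambda$ into paths shows that the feasible $f$ are exactly the convex combinations of glued vectors.

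**Algorithm 1.** Approximate feedback selection for a line graph system.

*Input:* $(\bar A,\bar B,\bar C)$, $P$ and $q$. *Output:* $\bar K\in\mathcal K_s$.

1. For each approximate segment, minimize the cost of the edges with tails in its layers.
2. With these values as lengths, find a shortest path from $(0,\emptyset)$ to $(\ell+1,\emptyset)$.
3. Find a cheapest cycle cover of $\mathcal G$ containing the sets $X$ of all boundaries on this path.
4. Find a cheapest set of backward feedback edges crossing all cuts that are not boundaries on the path.
5. Return the feedback edges used in Steps 3 and 4, replacing copies by their originals.

*Proof of Theorem 2.* We first check that both versions are formulations. Given $\bar K\in\mathcal K_s$, take $f$ from Lemma 7. A cycle cover crosses each cut equally often in both directions. Thus the cuts with fewer than $q$ backward edges of $f$ define boundaries. All other cuts meet the constraints of the approximate version.

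Weight $1/q$ on each backward edge of $f$ fractionally covers those other cuts. Each edge crosses an interval of cuts. So Proposition 2(ii) gives a set $W$ of at most $2n/q$ of these edges that crosses them all. Hence $f$ is a glued vector in both versions.

(i) Exact segments are integral by Proposition 2(i), and gluing integral vectors gives a crossing cover. Lemma 7 and $P\ge0$ then give $\mathrm{LP}(P)\ge p^\star$. Since $\mathcal G$ has $O(d^2)$ edges, there are $d^{O(q+n/q)}$ segments, each of polynomial size. Take $q=\lceil\sqrt n\rceil$.

(ii) There are $d^{O(q)}$ approximate segments. The path found in Step 2 has length $\mathrm{LP}(P)$. Let $f$ be obtained by gluing its minimizers. By Proposition 2(i), Step 3 costs at most $\mathrm{LP}(P)$. The vector $z(f)/q$ fractionally covers the cuts in Step 4, so that step costs at most $\mathrm{LP}(P)/q$ by Proposition 2(ii).

The output satisfies b) by Step 3, and a) by Lemma 1. Therefore
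$$p^\star\le P(\bar K)\le(1+1/q)\,\mathrm{LP}(P)\le(1+1/q)\,p^\star.$$
The algorithm solves $d^{O(q)}$ linear programs of polynomial size and one shortest path problem, which gives the stated running time. ∎

A permutation of $\{1,\dots,n\}$ is *indecomposable* if it preserves no set $\{1,\dots,k\}$ with $1\le k<n$. The *extension complexity* of a polytope is the least number of inequalities defining a polyhedron that projects onto it.

**Corollary 1.** The convex hull of the indecomposable $n\times n$ permutation matrices has extension complexity between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.

*Proof.* For the upper bound, apply the exact construction to the complete digraph with loops, with one node per layer, and project onto $f$.

For the lower bound, take $t=\Theta(\sqrt n)$ and list the leaves of Section III stage by stage. Place an extra element at each end of each stage, and pad to length $n$ inside the first stage. Consider the face on which each stage's two extra elements are transposed and the padding is fixed. Its vertices correspond exactly to the crossing matchings. The inequalities $\langle P_\chi,z\rangle\ge m+1$ are valid on it, so the duality argument in the proof of Theorem 1 applies. ∎

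## V. Illustrative Example

Take the hub construction of Section III with two stages. Leaves 1 and 2 form the first stage, and leaves 3 and 4 form the second. Cut 2 corresponds to the only gap. With rows indexed by inputs, let
$$P=\begin{bmatrix}1&10&10&1\\10&0&1&10\\0&10&0&10\\10&0&10&0\end{bmatrix}.$$

Only two perfect matchings avoid the entries 10. The identity costs 1, but it does not cross the gap and needs another edge of cost 1. The cycle $1\to3\to2\to4\to1$ costs 2 and crosses the gap backward twice. Thus $p^\star=2$.

The average of these matchings has backward weight 1 across cut 2, and weight 2 across cuts 1 and 3. It is feasible in the approximate formulation with $q=1$, which therefore has value at most $3/2$.

Now take $q=2$. If cut 2 is not a boundary, its backward weight is at least 2, which costs at least 2. If it is a boundary, there are two cases.

- The boundary contains a backward edge other than $(y_4,u_1)$. Either this edge costs 10, or it costs 1 and does not enter $u_1$. Every feedback edge into $u_1$ costs at least 1, so the total is at least 2.
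- Its only backward edge is $(y_4,u_1)$. Then $y_2$ is the only output that can feed $u_2$ or $u_4$ at cost below 10, so the total is at least 10.

Hence the formulation with $q=2$ has value $p^\star$ for this $P$.

## VI. Conclusion and Future Work

For line graph systems with $n$ states and polynomially many inputs and outputs, exact cost-independent linear formulations of Problem 1 have worst-case size between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. Every fixed accuracy is attainable with polynomial size and in deterministic polynomial time.

Two questions remain. For gap $1+\varepsilon$, the exponent in our lower bound grows as $1/\sqrt\varepsilon$, while that in our upper bound grows as $1/\varepsilon$. Also, Theorem 1 concerns linear formulations and does not imply NP-hardness. We leave open whether Problem 1 on line graph systems, with costs encoded in binary, can be solved exactly in polynomial time.
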